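\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\deq}{\mathrel{\mathop{:}}=}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sign}{sign}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\munorm}[1]{\norm{#1}_\mu}
\newcommand{\mixnorm}[1]{\norm{#1}_\gamma}
\newcommand{\scal}[2]{\langle #1,#2\rangle_\mu}
\newcommand{\eapp}{\eps_{\mathrm{app}}}

\title{Without Reversibility, Temporal Difference Learning Can Be
Exponentially Faster than Gradient Descent on Any Error}
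\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate temporal difference (TD) learning is a gradient descent when the
policy is reversible. For other policies it is not, and this is usually counted
as its main defect.

We prove that it can be an exponential advantage. We construct policy evaluation
problems in dimension $n$ that unmodified TD solves in polynomial time, with a
small neural network and a single trajectory. With the same network, gradient
descent needs $e^{\Omega(n)}$ steps on \emph{every} error function computed from
predictions, rewards and true values at sampled states. Repeated and backward
sampling are allowed, and gradients are exact up to exponentially small noise.
For the $L^2$ norm, the Dirichlet norm, the Bellman residual, and all other
quadratic errors built from the transition operator and its adjoint, the lower
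bound holds for \emph{every} network.

The upper bound comes from a general theorem. Reversible or not, TD with this
network finds the slowest linear mode of the observations, and learns any smooth
value function of that mode. In our problems the mode is determined by the
irreversible part of the dynamics. The TD step depends on that part, while the
error functions do not.
\end{abstract}

Approximate TD fits a parametric function to the value function of a policy by
following a vector field which, in general, is not a gradient \cite{Bar93}. With
nonlinear families it may diverge \cite{TVR97}. Ollivier \cite{Oll18} identified
a case where this difficulty disappears. If the Markov chain of the policy is
reversible, the expected TD step descends a combination of the Dirichlet and
$L^2$ norms of the error. For other policies, the gradient of that norm differs
from the TD step by a term that involves the unknown value function.

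Is TD, then, only a computable substitute for a gradient descent that one would
rather run? Suppose that the true value were revealed at every sampled state,
that one could draw backward transitions and several successors of a state, and
that one could pick any error to descend. Would there still be a reason to use
TD?

Much of the theory treats irreversibility as a nuisance. Linear TD is analyzed by
comparison with a gradient descent \cite{BRS18,LO21}. Nonlinear TD converges if
the chain is reversible enough, compared with the conditioning of the family
\cite{BB20}. Several algorithms replace TD with a true gradient descent
\cite{Bai95,MSB09,FLL19}.

We prove that such a replacement can have an exponential cost
(Theorem~\ref{thm:main}). There are non-reversible problems that unmodified TD
solves in polynomial time with a simple network, and on which no error function
can guide that network to the solution in less than exponential time. The lower
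bound covers every optimizer that works from the values and gradients of errors,
even if it changes the error at each step. For the usual quadratic errors, it
also covers every network. By the theorem of \cite{Oll18}, no such gap can occur
between gradient descent and the expected TD step of a reversible policy.

The positive half of the result is not specific to our examples.
Theorem~\ref{thm:slow} gives a polynomial-time feature learning guarantee for TD,
with a constant learning rate, along one trajectory, and without any assumption
of reversibility or Gaussianity. Earlier guarantees for neural TD rely on an
almost linear regime or a large output scale \cite{CYLW19,AL21,ZCY20}, on entropy
regularization \cite{SKI26}, or on a constructed family of problems with
quadratic signals \cite{LZZZ26}.

The closest earlier work concerns the representations selected by TD. Lyle et al.\
\cite{LROD21} observed that TD dynamics favor the top eigenvectors of the
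transition matrix. Le Lan et al.\ \cite{LTR23} showed, for tabular features, that
the critical points of TD are invariant subspaces, whereas Monte Carlo and
residual gradient lead to singular subspaces. Our upper bound builds on this
mechanism, which is a form of Oja's rule \cite{Oja82}. TD is also known to have
better convergence rates than residual gradient in linear settings \cite{SM03},
and statistical advantages over Monte Carlo in tabular settings \cite{CR23},
including exponential ones for the relative error on rare events \cite{CW24}. In
supervised learning, \cite{CMM26} uses a loss on temporal differences to learn
juntas from random walks. To our knowledge, no superpolynomial separation was
known between TD and gradient descent on errors that have access to transitions.

Our notion of error is wide, but it has a boundary: an error judges a prediction
by the values it takes. This excludes objectives that also read
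$\partial_\theta V_\theta(s)$, the input features, or a second network, such as
those of \cite{MSB09,FLL19}. Section~\ref{sec:power} returns to algorithms of
that kind.

\section{Notation and Background on Error Functions}
\label{sec:notation}

\paragraph{Markov reward processes.} Fixing a policy in a Markov decision process
produces a Markov reward process. From state $s$, a next state $s'$ and a reward
$r$ are drawn, with transition kernel $P$ and mean reward $R(s)$. The state space
may be continuous. Let $\mu$ be the stationary distribution, and let
$\scal{\cdot}{\cdot}$ and $\munorm{\cdot}$ be the inner product and norm of
$L^2(\mu)$. On this space $P$ has norm at most $1$. Its adjoint $P^*$ is the
kernel of the time-reversed chain, and reversibility means $P=P^*$. For a
discount factor $0<\gamma<1$, the value function $V$ solves $V=R+\gamma PV$. We
write $|\cdot|$ for Euclidean norms.

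\paragraph{Approximate TD and the mixed norm.} Given a smooth family
$(V_\theta)$ and a transition $(s,s',r)$, TD performs
$\theta\gets\theta+\alpha\,\Delta\theta$ with
\begin{equation}
\label{eq:td}
\Delta\theta\deq\delta\,\partial_\theta V_\theta(s),\qquad
\delta\deq r+\gamma V_\theta(s')-V_\theta(s).
\end{equation}
For $s\sim\mu$, the expected step is
\begin{equation}
\label{eq:F}
F(\theta)\deq\E\,\Delta\theta
=-\scal{\partial_\theta V_\theta}{(\Id-\gamma P)(V_\theta-V)}.
\end{equation}
The Dirichlet norm is given by
$\norm{f}^2_{\mathrm{Dir}}\deq\frac12\E(f(s')-f(s))^2$, and the \emph{mixed norm}
by
\begin{equation}
\mixnorm{f}^2\deq\gamma\norm{f}^2_{\mathrm{Dir}}+(1-\gamma)\munorm{f}^2
=\scal{f}{(\Id-\gamma P)f}.
\end{equation}
If $P=P^*$, then $F=-\frac12\partial_\theta\mixnorm{V_\theta-V}^2$
\cite[Thm.~1]{Oll18}. For any $P$, expanding the square and using
$\munorm{Pf}\leq\munorm f$ gives
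\begin{equation}
\label{eq:resid}
\munorm{(\Id-\gamma P)f}^2\leq2\mixnorm{f}^2.
\end{equation}

\paragraph{The network.} States are observed through features $x(s)\in\R^d$,
normalized so that $\E_\mu\,xx^\top=\Id$. A \emph{ridge function} is any function
of the form $g(w\cdot x(s))$. We run TD with the family of ridge functions
\begin{equation}
\label{eq:net}
V_\theta(s)\deq a\,z+\beta\,c\cdot\phi(z),\qquad z\deq\frac{w\cdot x(s)}{|w|}.
\end{equation}
Here $\theta=(w,a,c)\in\R^d\times\R\times\R^N$ is trained, while the scale
$\beta>0$ and the hidden layer $\phi\colon\R\to\R^N$ are fixed. This is a
single-index network as in \cite{BBSS22}, with weight normalization \cite{SK16}
and a skip connection.

\paragraph{Error functions.} The next definition is meant to include every way of
scoring a prediction by sampling the process.

\begin{defi}
\label{def:error}
A \emph{test of size $K$} is a randomized procedure that knows $\theta$ and draws
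at most $K$ states, one after the other. Each new state is, at the choice of the
procedure, a sample from $\mu$, a successor of an earlier state, or a predecessor
of an earlier state (drawn from $P^*$). The procedure reads $V_\theta(s)$ and
$V(s)$ at each state, and the reward on each transition. It reads nothing else
about the states. It returns a number in $[-K,K]$.

The expectation $L(\theta)$ of this number is an \emph{error function of size
$K$}.
\end{defi}

Examples include the $L^p$ and Dirichlet errors of $V_\theta-V$, any loss applied
to $\delta$ or to multi-step returns, and the squared Bellman residual (which
takes two successors). Penalties on $\theta$ may be added.

\begin{defi}
\label{def:algo}
An \emph{error-driven algorithm with budget $K$} makes at most $K$ adaptive
queries, then returns an arbitrary function $\widehat V$ on states. A query names
a family $(V_\theta)$, a function $L$ and a point $\theta$. The answer is
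$(L(\theta),\partial_\theta L(\theta))$, with independent Gaussian noise of
standard deviation $1/K$ added to each coordinate. Two kinds of queries are
allowed.
\begin{enumerate}
\item[(I)] \emph{Any error, for ridge functions.} Each $V_\theta$ is a ridge
function, $\theta$ has at most $K$ coordinates, and $L$ is an error function of
size $K$ with $|\partial^2_{\theta_j}L|\leq K$ for all $j$, within distance $1/K$
of the queried point.
\item[(II)] \emph{Quadratic errors, for any family.} The $V_\theta$ are arbitrary
functions of the state, with
$\munorm{V_\theta}^2+\sum_j\munorm{\partial_{\theta_j}V_\theta}^2\leq K^2$ at the
queried point, and
\begin{equation}
L(\theta)=\scal{V_\theta-V}{Q(V_\theta-V)}.
\end{equation}
Here $Q$ is a noncommutative polynomial in $P$ and $P^*$, or a limit of such
polynomials, with operator norm at most $K$.
\end{enumerate}
\end{defi}

When the process is an unknown member of a family, these bounds must hold for
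each member. Computation between queries is unlimited. The definition therefore
covers gradient descent with any learning rates, momentum, preconditioning or
restarts. Queries of kind (II) include the mixed norm ($Q=\Id-\gamma P$) and the
Bellman residual ($Q=(\Id-\gamma P^*)(\Id-\gamma P)$). We will take $K$
exponentially large.

\section{TD versus Gradient Descent for Non-Reversible Policies}
\label{sec:main}

We claim that TD can solve in polynomial time a problem on which all error-driven
algorithms fail. In the following statement, the zero function has squared error
about $1/2$.

\begin{thm}
\label{thm:main}
Fix $0<\gamma<1$. For every large enough $n$, there is a family of $2^n$ Markov
reward processes with the following properties. They share the same state space,
stationary distribution $\mu$ and features $x(s)\in\R^{n+1}$. They satisfy
$|V|\leq1$, $|r|\leq2$ and $P(s,\cdot)\geq\mu/3$. Moreover:
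\begin{enumerate}
\item[(i)] There are a network \eqref{eq:net} with $O(n^3)$ parameters, a random
initialization, a constant learning rate and a number of steps polynomial in $n$,
all depending only on $n$, for which TD succeeds on every process of the family.
Namely, run \eqref{eq:td} along one trajectory. With probability at least
$1-1/n$, the average of $\munorm{V_\theta-V}^2$ over the second half of the steps
is at most
\begin{equation}
\frac{1}{(1-\gamma)\,n}.
\end{equation}
\item[(ii)] Let the process be drawn uniformly from the family. Then every
error-driven algorithm with budget $K=e^{n/20}$ returns a function with
\begin{equation}
\lVert\widehat V-V\rVert_\mu^2\geq\frac14
\end{equation}
with probability at least $1-e^{-n/50}$.
\end{enumerate}
Part (i) also holds if each sampled step is replaced with the expected step
$F(\theta)$, perturbed by the same Gaussian noise as in (ii).
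\end{thm}

By the last sentence, the gap is a property of the vector field $F$, and does not
come from the access that TD has to individual samples. Nor does it come from a
long horizon, slow mixing or noisy returns. The discount factor is fixed, the
chains mix in a bounded number of steps, and the returns will have variance zero.

\paragraph{The processes.} A state is a pair $s=(y,\eta)$. The vector
$y=(y_0,\ldots,y_{2n-1})$ carries the dynamics, and $\eta=(\eta_1,\ldots,\eta_n)$
is redrawn at each step. Under $\mu$ they are independent, and $y$ is uniform on
the sphere of radius $\sqrt{2n}$, so that $\E\,yy^\top=\Id$.

The vector $\eta$ is a standard Gaussian conditioned on having norm at most $n$,
then rescaled so that $\E\,\eta\eta^\top=\Id$. For large $n$ the rescaling factor
lies in $[1,2]$. Thus $|\eta|\leq2n$. By Gaussian concentration, $\eta$ is within
total variation distance $e^{-n^2/4}$ of a centered isotropic Gaussian with
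variance at least $1$ per coordinate. The features are
\begin{equation}
x_0\deq y_0,\qquad x_i\deq\frac{y_i+\eta_i}{\sqrt2}\quad(1\leq i\leq n).
\end{equation}
They satisfy $\E_\mu\,xx^\top=\Id$ and $|x|\leq3n$.

The processes are indexed by the unit vectors $v\in\{\pm1/\sqrt n\}^n$, which we
identify with $\sum_{i=1}^nv_ie_i$. For each $v$, choose an orthogonal matrix $J$
on $\R^{2n}$ with $J^2=-\Id$, as follows. Set $Je_0=v$ and $Jv=-e_0$. Let $J$ map
the orthogonal complement of $v$ in $\mathrm{span}(e_1,\ldots,e_n)$ isometrically
onto $\mathrm{span}(e_{n+1},\ldots,e_{2n-1})$, and extend it by $J^2=-\Id$. Note
that $J^\top=-J$. Define
\begin{equation}
\label{eq:kernel}
P(s,\mathrm{d}s')\deq\left(1+\frac{y^\top(\Id+\kappa J)\,y'}{4n}\right)
\mu(\mathrm{d}s'),\qquad\kappa\deq\frac{\sqrt2}{5}.
\end{equation}
The density is at least $1-\frac12\sqrt{1+\kappa^2}\geq\frac13$. It integrates to
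$1$ in each variable, so $P$ is a Markov kernel with stationary distribution
$\mu$. Reversing time changes $J$ into $-J$.

Finally, put
\begin{equation}
\label{eq:value}
u\deq\frac{2e_0+v}{\sqrt5},\qquad
V_v(s)\deq\cos\big(\sqrt{10}\,n\;u\cdot x(s)\big),
\end{equation}
and let the reward be $r\deq V_v(s)-\gamma V_v(s')$. The discounted return
telescopes, so the value function is $V_v$. It has the form
\begin{equation}
\label{eq:phase}
V_v(s)=\cos\big(n\,v\cdot\eta+\psi_v(y)\big)
\end{equation}
for a linear function $\psi_v$.

\paragraph{What an error function can see.} An error function could learn about
$v$ from the values or from the dynamics. The values oscillate too fast to be
informative, as is usual for periodic targets \cite{Sha18}. As for the dynamics,
a ridge function observes $y$ along one direction only, and from a single
direction all the matrices $J$ look alike. This is akin to the fact that scalar
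stationary Gaussian processes are always reversible \cite{Wei75}.

\begin{prop}
\label{prop:blind}
Fix a test of size $K$, a parameter $\theta$, and a ridge function
$V_\theta=g(w\cdot x)$ with $w=(w_0,\bar w)\in\R\times\R^n$. Let $L_v(\theta)$ be
the resulting error in process $v$. There is a number $\bar L(\theta)$,
independent of $v$, such that
\begin{equation}
|L_v(\theta)-\bar L(\theta)|\leq8K^2e^{-n^2/4}
\qquad\text{whenever }|v\cdot\bar w|\leq|\bar w|/2.
\end{equation}
For uniformly random $v$, this condition fails with probability at most
$2e^{-n/8}$.
\end{prop}

\begin{proof}
The last claim is Hoeffding's inequality.

Write $w\cdot x=\tilde w\cdot y+\bar w\cdot\eta/\sqrt2$, where
$\tilde w\deq(w_0,\bar w/\sqrt2,0)\in\R^{2n}$. Consider a modified experiment in
which the test reads $\cos U$ instead of $V(s)$, with a fresh uniform angle $U$
for each state. Rewards are computed from these readings as before. Let
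$\bar L(\theta)$ be the expected output.

We first show that $\bar L(\theta)$ does not depend on $v$. Let $J$ and $J'$ be
the matrices of two processes, and set $f_1\deq\tilde w/|\tilde w|$ (any unit
vector if $\tilde w=0$). The vectors $f_1,Jf_1$ are orthonormal, and their
orthogonal complement is stable under $J$. By induction they extend to an
orthonormal basis $f_1,Jf_1,\ldots,f_n,Jf_n$. Build such a basis for $J'$ too,
starting with the same $f_1$. The orthogonal map $S$ from the first basis to the
second satisfies
\begin{equation}
SJS^\top=J',\qquad S\tilde w=\tilde w.
\end{equation}
So $y\mapsto Sy$ preserves the uniform law, carries the forward and backward
kernels of the first process to those of the second, and leaves $\tilde w\cdot y$
unchanged. In the modified experiment, the readings depend on $y$ only through
$\tilde w\cdot y$. Hence they have the same joint law in both processes.

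We now compare the two experiments. Under $\mu$, $P$ and $P^*$, the component
$\eta$ of a new state is independent of its component $y$ and of the past. The
kernels used to draw later states do not depend on it.

Suppose first that $\eta$ is exactly Gaussian. Since
$|v\cdot\bar w|\leq|\bar w|/2$, the law of $n\,v\cdot\eta$ given
$\bar w\cdot\eta$ is Gaussian with variance $\sigma^2\geq3n^2/4$. Modulo $2\pi$,
its $k$-th Fourier coefficient has modulus $e^{-k^2\sigma^2/2}$. Its total
variation distance to the uniform law is thus at most
$\sum_{k\geq1}e^{-k^2\sigma^2/2}\leq2e^{-n^2/4}$.

Passing from the Gaussian to the actual law of $\eta$ costs $e^{-n^2/4}$ in each
experiment. Therefore, given $y$ and the past, the pairs
\begin{equation}
\big(\bar w\cdot\eta,\;n\,v\cdot\eta+\psi_v(y)\bmod2\pi\big)
\qquad\text{and}\qquad(\bar w\cdot\eta,\;U)
\end{equation}
can be coupled to agree except with probability $4e^{-n^2/4}$. Do this for each
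of the at most $K$ states. The two outputs lie in $[-K,K]$ and differ with
probability at most $4Ke^{-n^2/4}$, which gives the bound.
\end{proof}

\paragraph{What TD can see.} The TD step multiplies a prediction at $s'$ by a
derivative at $s$. For ridge functions this brings in the matrix
\begin{equation}
\label{eq:Gamma}
\Gamma\deq\E\big[x(s)\,x(s')^\top\big],
\end{equation}
including its antisymmetric part. By \eqref{eq:kernel} we have
$\E\,yy'^\top=(\Id+\kappa J)/(4n)$, and so
\begin{equation}
\label{eq:Gammav}
4n\,\Gamma=\begin{pmatrix}1&-v^\top/5\\v/5&\Id/2\end{pmatrix}.
\end{equation}
The symmetric part of this matrix does not depend on $v$. The matrix itself has
eigenvalue $9/10$ on $2e_0+v$, eigenvalue $6/10$ on $e_0+2v$, and eigenvalue
$1/2$ on the orthogonal complement of $e_0$ and $v$. Thus the leading eigenvector
of $\Gamma$ is $u$. Theorem~\ref{thm:slow} below shows that TD finds it.

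\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Let $\chi$ be the cubic B-spline. It is nonnegative, $C^2$,
supported on $[-2,2]$, and its integer translates sum to $1$. Take
$\phi_j(z)\deq\chi(n^2z-j)$ for $|j|\leq3n^3+2$. With
$b_j\deq\cos(\sqrt{10}\,j/n)$ we have
\begin{equation}
\big|b\cdot\phi(\pm z)-\cos(\sqrt{10}\,nz)\big|\leq2\sqrt{10}/n
\qquad\text{for }|z|\leq3n.
\end{equation}

For large $n$, the hypotheses of Theorem~\ref{thm:slow} hold with $B=n^5$.
Indeed, $|\phi|$, $|\phi'|$ and $|\phi''|$ are $O(n^4)$, and $|b|=O(n^{3/2})$.
The bound $P(s,\cdot)\geq\mu/3$ gives
$\norm{P^t(s,\cdot)-\mu}_{\mathrm{TV}}\leq(2/3)^t$. For $H^{-1}$, take the matrix
whose columns are $2e_0+v$, $e_0+2v$ and an orthonormal basis of their orthogonal
complement. Its singular values are $3$ and $1$, it diagonalizes $\Gamma$, and
the gap is $3/(40n)$.

Apply Theorem~\ref{thm:slow} with $\eps=1/(2n)$, $\Lambda=(B/\eps)^C$ and
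$\alpha=\Lambda^{-C}$. The average of $\mixnorm{V_\theta-V}^2$ is at most
$160/n^2+1/(2n)\leq1/n$, and $(1-\gamma)\munorm{\cdot}^2\leq\mixnorm{\cdot}^2$.
For the variant with expected steps, note that $\Lambda$, the dimension and the
number of steps are polynomial in $n$. So, with probability at least $1-1/(2n)$,
the Gaussian noise has norm at most $\Lambda^{-11}$ at every step.

\medskip\noindent
\emph{Part (ii).} We follow the scheme of statistical query lower bounds
\cite{BFJ94}. First, the value functions are almost orthogonal. If
$|\xi|^2\geq4/n$, then
\begin{equation}
\big|\E\,e^{in\,\xi\cdot\eta}\big|\leq e^{-2n}+2e^{-n^2/4}\leq2^{-n}.
\end{equation}
Condition on $y$ in \eqref{eq:phase} and use this with $\xi=v\pm v'$ and
$\xi=2v$. We get $|\scal{V_v}{V_{v'}}|\leq2^{-n}$ for $v'\neq\pm v$, and
$\munorm{V_v}^2\geq\frac12-2^{-n}$. The Gram matrix of the $V_v$ thus has
absolute row sums at most $3$, hence norm at most $3$. So for every
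$f\in L^2(\mu)$,
\begin{equation}
\label{eq:bessel}
\E_v\,\scal{f}{V_v}^2\leq3\cdot2^{-n}\munorm{f}^2.
\end{equation}

Next, fix a query, and let $A_v$ be its noiseless answer in process $v$. We claim
that there is a vector $\bar A$, depending only on the query, such that
\begin{equation}
\label{eq:ref}
\E_v\min\big(1,\,K|A_v-\bar A|\big)\leq5Ke^{-n/8}.
\end{equation}

For a query of kind (I), apply Proposition~\ref{prop:blind} at $\theta$ and at
the points $\theta+e^{-n}e_j$, one for each coordinate of $\theta$. Let $\bar A$
consist of $\bar L(\theta)$ and the difference quotients
$e^n\big(\bar L(\theta+e^{-n}e_j)-\bar L(\theta)\big)$. Except with probability
$2(K+1)e^{-n/8}$ over $v$, we have $|L_v-\bar L|\leq e^{-3n}$ at all these
points. In that case Taylor's formula bounds each coordinate of $A_v-\bar A$ by
$\frac12Ke^{-n}+2e^{-2n}\leq Ke^{-n}$. The left side of \eqref{eq:ref} is
therefore at most $2(K+1)e^{-n/8}+2K^3e^{-n}$, which is enough.

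For a query of kind (II), let $\Pi_0$ and $\Pi_1$ be the orthogonal projections
of $L^2(\mu)$ onto the constants and onto the linear functions of $y$. Let
$\mathcal J$ send $\ell\cdot y$ to $(J\ell)\cdot y$, and vanish on the orthogonal
complement of these functions. Then \eqref{eq:kernel} reads
\begin{equation}
P=\Pi_0+\frac{\Pi_1+\kappa\mathcal J}{4n},\qquad
P^*=\Pi_0+\frac{\Pi_1-\kappa\mathcal J}{4n}.
\end{equation}
We have $\mathcal J^2=-\Pi_1$ and
$\Pi_1\mathcal J=\mathcal J\Pi_1=\mathcal J$, while the products of $\Pi_0$ with
$\Pi_1$ or $\mathcal J$ vanish. Hence $Q$ is a linear combination of $\Id$,
$\Pi_0$, $\Pi_1$ and $\mathcal J$, with coefficients independent of $v$. Since
$\mathcal J^*=-\mathcal J$, the symmetric part $\bar Q$ of $Q$ involves only the
first three operators. So $\bar Q$ does not depend on $v$, and
\begin{align}
L(\theta)&=\scal{V_\theta}{\bar QV_\theta}+\scal{V_v}{\bar QV_v}
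-2\scal{\bar QV_\theta}{V_v},\\
\partial_{\theta_j}L(\theta)&=2\scal{\bar Q\,\partial_{\theta_j}V_\theta}{V_\theta}
-2\scal{\bar Q\,\partial_{\theta_j}V_\theta}{V_v}.
\end{align}
The term $\scal{V_v}{\bar QV_v}$ does not depend on $v$ either. Indeed, changing
the sign of $(y_i,\eta_i)$ preserves $\mu$, commutes with $\bar Q$, and acts on
$V_v$ by changing the sign of $v_i$. Define $\bar A$ by dropping the last term in
each line. By \eqref{eq:bessel}, $\E_v|A_v-\bar A|^2\leq12K^42^{-n}$. The left
side of \eqref{eq:ref} is then at most $4K^32^{-n/2}$, which is again enough.

Now run the algorithm with the answers $\bar A$ plus noise. The queries and the
output of this reference run are independent of $v$. Two Gaussians with
covariance $K^{-2}\Id$ and means $A_v$ and $\bar A$ are at total variation
distance at most $\min(1,K|A_v-\bar A|)$. Couple the true run with the reference
run, one query at a time. By \eqref{eq:ref}, they differ with probability at most
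$5K^2e^{-n/8}=5e^{-n/40}$.

Finally, write the output of the reference run as a multiple of a unit vector
$f\in L^2(\mu)$. (An output outside $L^2(\mu)$ has infinite error.) Its squared
distance to $V_v$ is at least $\munorm{V_v}^2-\scal{f}{V_v}^2$. For this to be
less than $1/4$ we need $\scal{f}{V_v}^2>1/5$, which by \eqref{eq:bessel} has
probability at most $15\cdot2^{-n}$. For large $n$,
$5e^{-n/40}+15\cdot2^{-n}\leq e^{-n/50}$.
\end{proof}

\section{Approximate TD Learns the Slowest Mode}
\label{sec:slow}

We now leave the example and consider any Markov reward process with normalized
features. Define $\Gamma$ by \eqref{eq:Gamma}. The best linear prediction of
$w\cdot x(s')$ from $x(s)$ is $(\Gamma w)\cdot x(s)$. If $u$ is the leading
eigenvector of $\Gamma$, we call $u\cdot x$ the \emph{slowest mode}. We claim
that TD with the network \eqref{eq:net} competes with the best function of this
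mode that the hidden layer can represent.

\begin{thm}
\label{thm:slow}
There is a universal constant $C$ such that the following holds. Let $B\geq2$,
and assume:
\begin{enumerate}
\item[(a)] $\phi$ is $C^2$, the quantities $|x|$, $|r|$, $|\phi|$, $|\phi'|$,
$|\phi''|$ are at most $B$, and $1/B\leq\gamma\leq1-1/B$.
\item[(b)] $\sum_{t\geq0}\sup_s\norm{P^t(s,\cdot)-\mu}_{\mathrm{TV}}\leq B$.
\item[(c)] There is a matrix $H$ with $\norm H\leq B$ and $\norm{H^{-1}}\leq B$
such that
\begin{equation}
H\Gamma H^{-1}=\begin{pmatrix}\lambda&0\\0&\Gamma_2\end{pmatrix},
\end{equation}
where $\lambda\in\R$ and $\xi^\top\Gamma_2\,\xi\leq(\lambda-1/B)|\xi|^2$ for all
$\xi$.
\end{enumerate}
Let $u$ be a unit eigenvector of $\Gamma$ for $\lambda$, and set
\begin{equation}
\eapp\deq\max_{\sigma=\pm1}\;\min_{|b|\leq B}\munorm{b\cdot\phi(\sigma u\cdot x)-V}.
\end{equation}
Let $0<\eps<1$, $\Lambda\geq(B/\eps)^C$ and $0<\alpha\leq\Lambda^{-C}$. In
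\eqref{eq:net} take $\beta=\Lambda^{-4}$. Initialize $a=\Lambda^7$, $c=0$, and
$w$ uniformly on the sphere of radius $\Lambda^6$. Run TD with learning rate
$\alpha$ along one trajectory, started anywhere, for
$\lfloor\Lambda^9/\alpha\rfloor$ steps.

Then, with probability at least $1-\eps$, the average of
$\mixnorm{V_\theta-V}^2$ over the second half of the steps is at most
\begin{equation}
4\eapp^2+\eps.
\end{equation}
The same holds if each $\Delta\theta$ is replaced with $F(\theta)$ plus an
arbitrary vector of norm at most $\Lambda^{-11}$.
\end{thm}

Condition (c) holds for some $B$ as soon as $\Gamma$ has a simple real eigenvalue
larger than the real parts of the others. For symmetric $\Gamma$ it is a spectral
gap. For instance, suppose that rewards are driven by a centered scalar Markov
variable, which an unknown rotation mixes with an independent vector of
distractors. Then (c) holds if the one-step autocorrelation of this variable
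exceeds by $1/B$ that of every linear combination of the distractors.

All parameters are trained together, but the scales make two phases appear. While
$a$ is large, the bootstrap term drives $w/|w|$ along Oja's flow for the
nonsymmetric matrix $\Gamma$, and so towards $\pm u$. Once $a$ has decayed, $w$
hardly moves, and $(a,c)$ performs linear TD on the learned feature. For this
second phase we use the potential argument of \cite{BRS18,LO21}.

\begin{proof}
In this proof, $O(X)$ denotes a quantity of norm at most $B^{C_0}X$, for some
universal $C_0$. The constant $C$ is chosen last, so that $\Lambda$ exceeds every
fixed power of $B/\eps$ that occurs. Put
\begin{equation}
T\deq\Lambda^9,\qquad\tau\deq\Lambda^{-10},\qquad
\hat w\deq w/|w|,\qquad b\deq\beta c,
\end{equation}
and consider the region
\begin{equation}
\mathcal D\deq\big\{\Lambda^6/2\leq|w|\leq2\Lambda^6,\;\;|a|\leq2\Lambda^7,\;\;
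|b|\leq\Lambda\big\}.
\end{equation}
The derivatives of the network are
\begin{equation}
\label{eq:derivs}
\partial_aV_\theta=z,\quad\partial_cV_\theta=\beta\phi(z),\quad
\partial_wV_\theta=\frac{a+b\cdot\phi'(z)}{|w|}\,(\Id-\hat w\hat w^\top)\,x.
\end{equation}

\smallskip\noindent
\emph{Step 1: reduction to a perturbed flow.} Within distance $1$ of
$\mathcal D$ we have $\delta=O(\Lambda^7)$,
$\partial_\theta V_\theta=O(\Lambda)$ and $\partial^2_\theta V_\theta=O(1)$. So
$\Delta\theta$ and its derivative in $\theta$ are bounded there by
$M\deq\Lambda^9$, and the same is true of $F$.

Cut the trajectory into blocks of $m\deq\lceil\alpha^{-2/3}\rceil$ steps. Let
each step last a time $\alpha$, and let $\theta(t)$ interpolate linearly between
the parameters at the ends of the blocks. Consider a block that starts at
$\bar\theta\in\mathcal D$. During this block the parameter moves by at most
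$\alpha mM\leq1$. Let $X_i$ be the TD step for the $i$-th transition of the
block, evaluated at $\bar\theta$, minus $F(\bar\theta)$. Let $\bar X$ be the mean
of the $X_i$. Throughout the block,
\begin{equation}
|\dot\theta(t)-F(\theta(t))|\leq|\bar X|+2\alpha mM^2.
\end{equation}

We have $|X_i|\leq2M$. For $i<j$, the expectation of $X_j$ given the history up
to transition $i$ has norm at most
$2M\sup_s\norm{P^{j-i-1}(s,\cdot)-\mu}_{\mathrm{TV}}$. By (b), conditionally on
the history before the block,
\begin{equation}
\E|\bar X|^2\leq(4M^2+8M^2B)/m\leq12M^2B/m.
\end{equation}
At most $2T/(\alpha m)$ blocks are needed to cover $[0,T]$. By Markov's
inequality and a union bound, the probability that some block starts in
$\mathcal D$ and has $|\bar X|>\tau/2$ is at most
\begin{equation}
\frac{96\,TM^2B}{\alpha m^2\tau^2}\leq\frac{96\,TM^2B\,\alpha^{1/3}}{\tau^2}
\leq\frac\eps2.
\end{equation}
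Also $2\alpha mM^2\leq\tau/2$. So, with probability at least $1-\eps/2$,
\begin{equation}
\label{eq:flow}
|\dot\theta-F(\theta)|\leq\tau\qquad\text{on }[0,t^*],
\end{equation}
where $t^*$ is the minimum of $T$ and the first time $\theta(t)$ reaches the
boundary of $\mathcal D$. In the variant with expected steps, $\bar X$ is
replaced with the mean of the perturbations, and \eqref{eq:flow} always holds.
The rest of the proof uses only \eqref{eq:flow}, and all times are taken in
$[0,t^*]$.

\smallskip\noindent
\emph{Step 2: the norm of $w$ and the skip connection.} By \eqref{eq:derivs}, the
$w$-component of $F$ is orthogonal to $w$. Hence
\begin{equation}
\label{eq:wnorm}
\big||w(t)|-\Lambda^6\big|\leq\tau T\leq1.
\end{equation}
Let $z'\deq\hat w\cdot x(s')$. In $\mathcal D$,
\begin{equation}
\label{eq:delta}
\delta=a(\gamma z'-z)+O(\Lambda).
\end{equation}
Since $\E z^2=\E z'^2=1$, this gives
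$\dot a=-(1-\gamma\,\E zz')\,a+O(\Lambda)$, and the rate $1-\gamma\,\E zz'$ lies
in $[1/B,2]$. By variation of constants,
\begin{equation}
\label{eq:a}
|a(t)|\leq\Lambda^7e^{-t/B}+O(\Lambda),\qquad
a(t)\geq\Lambda^7/10\quad\text{for }t\leq1.
\end{equation}

\smallskip\noindent
\emph{Step 3: alignment with the slowest mode.} We have
$\E[(\gamma z'-z)\,x(s)]=\gamma\Gamma\hat w-\hat w$. Combining this with
\eqref{eq:derivs}, \eqref{eq:flow} and \eqref{eq:delta},
\begin{equation}
\label{eq:oja}
\frac{\mathrm d\hat w}{\mathrm dt}
=h\,\big(\Gamma\hat w-(\hat w^\top\Gamma\hat w)\,\hat w\big)+\zeta,
\qquad h\deq\frac{\gamma a^2}{|w|^2}\geq0,
\end{equation}
where $\zeta=\Lambda^{-12}\,O(\Lambda|a|+\Lambda^2)$. By \eqref{eq:a} we have
$h\geq\gamma\Lambda^2/400$ for $t\leq1$, and
\begin{equation}
\label{eq:zeta}
\int_0^{t^*}|\zeta|\,\mathrm dt=\Lambda^{-12}\,O(\Lambda^8+\Lambda^2T)=O(1/\Lambda).
\end{equation}

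Write $H\hat w=(p,q)$ and $H\zeta=(\zeta_1,\zeta_2)$ in $\R\times\R^{d-1}$, and
set $Z\deq q/p$. The normalization term in \eqref{eq:oja} cancels in this ratio:
\begin{equation}
\dot Z=h\,(\Gamma_2-\lambda\Id)Z+\frac{\zeta_2-\zeta_1Z}{p}.
\end{equation}
Since $|p|(1+|Z|)\geq|H\hat w|\geq1/B$, the coordinate $p$ stays away from $0$
while $Z$ is bounded. By (c), almost everywhere,
\begin{equation}
\label{eq:Z}
\frac{\mathrm d|Z|}{\mathrm dt}\leq-\frac hB\,|Z|+B^2(1+|Z|)^2\,|\zeta|.
\end{equation}

A coordinate of a uniform unit vector in $\R^d$ lies in $[-t,t]$ with probability
at most $t\sqrt d$. The first row of $H$ has norm at least $1/B$, and
$d=\E|x|^2\leq B^2$. So $|Z(0)|\leq2B^3/\eps$ with probability at least
$1-\eps/2$. We assume this from now on.

While $|Z|\leq|Z(0)|+1$, the last term of \eqref{eq:Z} has integral
$O(\eps^{-2}/\Lambda)<1$, by \eqref{eq:zeta}. Therefore $|Z|$ never reaches
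$|Z(0)|+1$, and for $t\geq1$,
\begin{equation}
|Z(t)|\leq|Z(0)|\,e^{-\gamma\Lambda^2/(400B)}+O(\eps^{-2}/\Lambda)
=O(\eps^{-2}/\Lambda).
\end{equation}
The distance from $\hat w$ to the line $\R u$ is at most
$|H^{-1}(0,q)|\leq B^2|Z|$. By continuity, there is a single sign $\sigma$ such
that
\begin{equation}
\label{eq:aligned}
\hat w(t)=\sigma u+O(\eps^{-2}/\Lambda)\qquad\text{for all }t\geq1.
\end{equation}

\smallskip\noindent
\emph{Step 4: fitting the output layer.} Let $b^*$ attain the minimum in the
definition of $\eapp$ for this sign $\sigma$. Define
\begin{equation}
f\deq V_\theta-V,\qquad f^*\deq b^*\cdot\phi(z)-V,\qquad
\Psi\deq a^2+|c-b^*/\beta|^2.
\end{equation}
We have $\eapp\leq\munorm V\leq B^2$. So \eqref{eq:aligned} gives
$\munorm{f^*}^2\leq\eapp^2+O(\eps^{-2}/\Lambda)$ for $t\geq1$.

The network is linear in $(a,c)$, so that
$a\,\partial_aV_\theta+(c-b^*/\beta)\cdot\partial_cV_\theta=f-f^*$. Moreover
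$\sqrt\Psi=O(\Lambda^7)$ in $\mathcal D$. For $t\geq1$, equations \eqref{eq:F},
\eqref{eq:flow} and \eqref{eq:resid} yield
\begin{align}
\dot\Psi&=-2\scal{f-f^*}{(\Id-\gamma P)f}+O(\tau\Lambda^7)\notag\\
&\leq-2\mixnorm f^2+2\sqrt2\,\munorm{f^*}\mixnorm f+O(\Lambda^{-3})\notag\\
&\leq-\mixnorm f^2+2\eapp^2+O(\eps^{-2}/\Lambda).
\label{eq:Psi}
\end{align}

We can now show that $t^*=T$. By \eqref{eq:delta},
$\dot b=\beta^2\,O(|a|+\Lambda)$. For $t\leq\Lambda$, \eqref{eq:a} then gives
$b(t)=O(1/\Lambda)$. Together with \eqref{eq:wnorm} and \eqref{eq:a}, this shows
that $t^*>\Lambda$. At time $\Lambda$ we have $a=O(\Lambda)$, hence
$\Psi(\Lambda)=O(\Lambda^8)$. At later times \eqref{eq:Psi} gives
$\Psi=O(\Lambda^9)$, and so
\begin{equation}
|b|\leq B+\beta\sqrt\Psi=O(\sqrt\Lambda)<\Lambda.
\end{equation}
Thus $\theta(t)$ never reaches the boundary of $\mathcal D$.

Integrating \eqref{eq:Psi} from $\Lambda$ to $T$, we find
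\begin{equation}
\frac2T\int_{T/2}^T\mixnorm f^2\,\mathrm dt
\leq\frac{2\Psi(\Lambda)}T+4\eapp^2+O(\eps^{-2}/\Lambda)
\leq4\eapp^2+\frac\eps2.
\end{equation}
Finally, the $i$-th iterate is within $2\alpha mM$ of $\theta(\alpha i)$, and
$\mixnorm{V_\theta-V}^2$ has gradient at most $M$ near $\mathcal D$. Replacing
the time average with the average over steps changes it by at most
$\alpha^{1/3}$ times a fixed power of $\Lambda$. This is less than $\eps/2$.
\end{proof}

\section{The Power of TD with Arbitrary Networks}
\label{sec:power}

Least-squares TD, fitted value iteration and gradient TD \cite{MSB09} fall
outside Definition~\ref{def:algo}. Like TD, they pair one function at $s$ with a
different function at $s'$. We show that, if the network can be chosen freely, TD
is as powerful as any algorithm of this kind.

Assume $|r|\leq1$. A \emph{Bellman query} is a pair of functions $(f,g)$ with
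values in $[-1,1]$, and its answer is $\scal{g}{R+\gamma Pf-f}$. Taking $f=0$ and
$f=1$ gives access to $\scal gR$ and $\E_\mu g$, and from there to $\scal gf$ and
$\scal g{Pf}$. After rescaling, the expected TD step can be computed from Bellman
queries, and so can the expected updates of the three algorithms above. The
converse holds too. Its proof adapts to TD the emulation technique of
\cite{AS20,AKM21}.

\begin{prop}
\label{prop:emul}
Let $\mathcal A$ be a deterministic algorithm that asks $k$ Bellman queries and
returns a function on states. Let $0<\tau,\eps<1$. Without knowing $P$ or $R$,
one can draw at random a family $(V_\theta)$, smooth in $\theta\in\R^{4k}$, with
the following property.

Start from $\theta=0$ and make $2k$ TD steps with learning rate $1$, each
averaged over $O(\tau^{-2}\log(2k/\eps))$ independent stationary transitions.
With probability at least $1-\eps$, the final $V_\theta$ is the output of
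$\mathcal A$ for a sequence of answers that are all accurate to within $\tau$.

Evaluating $V_\theta(s)$ takes one run of $\mathcal A$, the evaluation at $s$ of
at most two functions that it produces, and $O(k)$ further operations.
\end{prop}

\begin{proof}
For a query $(f,g)$, let $D(m)\deq\scal{g}{R+\gamma Pf-f}-m\,\E_\mu g$. The
answer to the query is $2D(4)-D(8)$. So we may assume that $\mathcal A$ asks for
$2k$ such quantities, given by triples $(f_j,g_j,m_j)$ with $m_j\in\{4,8\}$, each
to within $\tau/3$.

The parameters are $(t_j,p_j)_{j\leq2k}$. For each $j$, draw an independent,
uniformly shifted grid in $\R$ with mesh $\tau/3$. Given $\theta$, let $j$ be the
first index with $t_j>-1/2$. Round $p_1,\ldots,p_{j-1}$ to their grids and give
them to $\mathcal A$ as answers. This determines $(f_j,g_j,m_j)$, and we set
\begin{equation}
V_\theta\deq f_j+\frac{m_j}{1-\gamma}+t_j+p_j\,g_j.
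\end{equation}
If there is no such index, let $V_\theta$ be the output of $\mathcal A$. This
family is locally affine in $\theta$, except on the hyperplanes where some $t_i$
equals $-1/2$ or some rounding jumps. To make it smooth, multiply it by one
smooth cutoff per coordinate, vanishing near these hyperplanes and equal to $1$
at distance more than $\eps\tau/(48k)$ from them.

Ignore the cutoffs for the moment. We check by induction that before step $j$, we
have $t_i\leq-1$ for $i<j$ and $t_i=p_i=0$ for $i\geq j$. At such a point the TD
error is
\begin{equation}
\delta=r+\gamma f_j(s')-f_j(s)-m_j\in[-11,-1],
\end{equation}
and only the derivatives in $t_j$ and $p_j$ are nonzero. So $t_j$ becomes the
batch mean of $\delta$, which is at most $-1$. Likewise $p_j$ becomes the batch
mean of $\delta\,g_j(s)$, whose expectation is $D(m_j)$. By Hoeffding's
inequality, all these means are accurate to within $\tau/6$ with probability at
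least $1-\eps/2$. Rounding adds at most $\tau/6$.

The two values taken by $p_j$ are independent of the $j$-th grid. Each of them
falls within $\eps\tau/(48k)$ of a jump with probability $\eps/(8k)$. So, with
probability at least $1-\eps/2$, the cutoffs equal $1$ near every visited point
and have no effect.
\end{proof}

Unlike \eqref{eq:net}, these networks are artificial. Their role is to identify
what the expected TD step can do: up to polynomial factors, it is exactly what
can be done with Bellman queries.

\section{Discussion and Conclusion}

\paragraph{Arbitrary errors, or arbitrary networks.} Theorem~\ref{thm:main}
allows any error for ridge functions, and any network for quadratic errors. It
cannot be extended to all errors and all networks at once. The function
$\sign x_0+2\sign x_i$ encodes two signs, so a test that reads it can compute
$\E[\sign x_i(s)\,\sign x_0(s')]$. By \eqref{eq:kernel} this number has the sign
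of $v_i$ and is of order $n^{-3/2}$. Such a test is in effect a Bellman query.

\paragraph{Limits of the results.} As in \cite{Oll18}, we compare TD with
gradient descents through their expected steps. The lower bound does not cover
algorithms that extract information from the sampling noise of a stochastic
gradient, since a single sampled gradient can reveal the features of a state.

The separation is a worst-case statement, and the value function in
\eqref{eq:value} was deliberately placed on the slowest mode. It does not say
that TD is always preferable, and the known examples of divergence remain. The
exponents in Theorem~\ref{thm:slow} were chosen to keep the proof short, and are
not meant as practical settings. That theorem also needs initial predictions that
are large compared with the rewards, because the feature is learned while TD
erases these predictions.

\paragraph{Conclusion.} For reversible policies, the Dirichlet and $L^2$ norms
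give a full account of the expected TD step. For general policies, no error
function can take their place, even approximately and at polynomial cost: there
are problems that TD solves quickly, and on which every error function is
uninformative for the same network. The antisymmetric part of the TD step, which
is what prevents it from being a gradient, is also what finds the right feature
in these problems.

\end{document}
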